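# A Nearly Dimension-Free Smoothed Iteration Bound for an Active Set Interior Point Method, on Minimax Linear Programs with Bounded Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical bounds on the number of iterations of an interior point method grow as a power of the dimension, even when the data are randomly perturbed. We consider the minimization of the maximum of $m$ affine functions on $\mathbb R^n$. The coefficient vectors have arbitrary centers of norm at most one, and each coefficient receives independent Gaussian noise of standard deviation $\sigma\le 1$.

We give an interior point method that builds each linear system from the $\tilde O(n)$ constraints of smallest slack. Given a bound $R\ge1$ on the norm of the solution, and outside an event of small probability, it finds the exact solution in an expected $\tilde O(R(R+1/\sigma))$ iterations, in real arithmetic. The dimensions $m$ and $n$ enter only through logarithms. The bound improves on the worst-case $\tilde O(\sqrt n)$ when $R(R+1/\sigma)\ll\sqrt n$.

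## 1 Introduction and Algorithm Statement

We study the linear program

$$(P)\qquad \text{minimize } t\quad\text{s.t.}\quad a_i\cdot x-t\le b_i,\quad i=1,\dots,m,\qquad (x,t)\in\mathbb R^n\times\mathbb R,$$

with $m>n$. It amounts to minimizing $f(x)=\max_i(a_i\cdot x-b_i)$. The slack of constraint $i$ is $s_i=t+b_i-a_i\cdot x$. The sign of the optimal value decides whether $Ax\le b$ is feasible. Linear programs with right-hand side $\mathbf 1$ also take this form, after a projective change of variables.

Tits [1] proposed to compute each search direction from the few constraints closest to being active. His aim was a method with linear systems about as small as those of the simplex method, and with the very low iteration counts that interior point methods show in practice. He proved global and local quadratic convergence under nondegeneracy assumptions, but gave no iteration bound. Related ways of discarding constraints appear in [2, 3, 4].

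The low iteration counts are poorly explained even when all constraints are used. The worst-case bounds per digit of accuracy are $O(\sqrt m)$ [5] and $\tilde O(\sqrt n)$ [6]. The method of [7] takes logarithmically many long steps, but solves a nonlinear fixed-point problem at each. The average-case bounds of [8, 9] are still powers of the dimension. In the smoothed model of Spielman and Teng [10], the analyses [11, 12] control the number of digits needed and leave the square root in place. For the simplex method, Bach and Huiberts [13] obtain $O(\sigma^{-1/2}n^{11/4}\log^{7/4}m)$ pivots for small $\sigma$.

We show that in the smoothed model the power of the dimension can be traded for $1/\sigma$, while using only the nearest constraints. The following assumption is in force throughout.

**Assumption A1.** $\alpha_i:=(a_i,b_i)=\bar\alpha_i+\sigma\xi_i$, where $\|\bar\alpha_i\|\le1$, $0<\sigma\le1$, and $\xi_1,\dots,\xi_m$ are independent standard Gaussian vectors in $\mathbb R^{n+1}$.

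The algorithm receives the $\alpha_i$ and the numbers $\sigma$, $R\ge 1$ and $\delta\in(0,\frac12)$. It does not know the centers $\bar\alpha_i$. Arithmetic and scalar function evaluations are exact. Let $L=\log(mR/(\sigma\delta))$. The letter $C$ denotes absolute constants.

**Theorem 1.1** *Under Assumption A1 there is an event $\mathcal G$ of probability at least $1-\delta$ with the following property. Let $\mathcal G_R$ be the event that $\mathcal G$ holds and $(P)$ has a solution with $\|x^*\|\le R$.*

*(i) On $\mathcal G_R$, Algorithm NC below has strictly feasible iterates and returns the exact solution.*

*(ii) On $\mathcal G_R$, each iteration factors one matrix of order $n+1$, formed from at most $CnL$ constraints of smallest slack. It uses the factorization $O(L)$ times and evaluates the remaining constraints once.*

*(iii) The number $I$ of iterations satisfies*
$$\mathbb E[\,I\,\mathbf 1_{\mathcal G_R}]\le C\,R\,(R+1/\sigma)\,L^{C}.$$

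**Corollary 1.2** *Let Assumption A1 hold.*

*(a) The same conclusions hold for the problem of minimizing $c\cdot z$ subject to $\alpha_i\cdot z\le1$ for all $i$, with $c\ne0$ fixed. The condition $\|x^*\|\le R$ becomes the condition that a solution exists and makes an angle of at most $\arctan R$ with $-c$.*

*(b) Suppose that $m\ge C(n+\log(1/\delta))$ and that all centers but at most one can be grouped in opposite pairs. Then, with probability at least $1-\delta$, $(P)$ has a solution of norm at most $R=\max_i|\bar b_i|/\sigma+\sqrt{2\log(2m/\delta)}$. The iteration bound is then $\tilde O(\sigma^{-2})$ with no hypothesis on the solution.*

For comparison, Nesterov's smoothing [14] needs $\tilde O(R/\varepsilon)$ gradient steps to reach accuracy $\varepsilon$ when the rows have unit norm. For $R\le1/\sigma$, Theorem 1.1 reaches the exact vertex with a number of Newton systems equal to that bound at $\varepsilon=\sigma$. For bounded $R$ it improves polynomially on [6] whenever $\sigma\ge n^{-1/2+\epsilon}$. It gives no improvement when $\sigma\le n^{-1/2}$, the range usually emphasized for the simplex method.

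The idea is as follows. The logarithmic barrier moves all constraints at once. We use a function that ignores constraints with large slack and holds constraints with large multiplier almost rigidly. Say that $K$ constraints lie in between. Advancing along the path then takes "energy" of order $K$. If a soft count of the active constraints is kept near $n$, the noise supplies curvature $\sigma^2K$ in every direction. The factor $K$ cancels, and the speed of the path is about $1/\sigma$.

Several tools are borrowed. The path smooths the complementarity conditions in the spirit of [15], and the corrector uses the quadratic extension device of [16]. The analysis uses conditioning of Kac–Rice type [17], a leave-one-out argument as in [18], and the approach to least singular values of [19, 20].

**The path.** Let $H=\lceil C_0L\rceil$, $\eta=H^{-C_1}$ and $B=(mRH/(\sigma\delta))^{C_2}$. Here $C_1,C_2,C_0$ are large absolute constants, chosen in that order. The algorithm draws independent thresholds $\zeta_i$, with $\zeta_i-1$ standard exponential. It also draws a standard Gaussian $\xi_0\in\mathbb R^{n+1}$, and lets $x_0$ consist of the first $n$ coordinates of $-\xi_0/\sqrt n$.

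Write $[y]_a^b=\min\{\max\{y,a\},b\}$ and $\bar y=e^{H/10}$. For $y\ge0$ put
$$d_i(y)=Z_i\,[y]_{e^{-4H}}^{1}\,\exp\big(H\,[y-\zeta_i]_0^1\big),\qquad S_i(y)=\int_y^{\bar y}\frac{dy'}{d_i(y')},\qquad \varphi_i(y)=\int_0^y\frac{y'\,dy'}{d_i(y')},$$
where $Z_i$ is fixed by $\varphi_i(\bar y)=1$. Direct integration gives $S_i(0)\le9H$, and $\zeta_i^2/2\le Z_i\le(\zeta_i+1)^2$ when $\zeta_i\le\bar y$.

Let $Y_i$ be the inverse of $S_i$, extended by zero beyond $S_i(0)$. Then $\Phi_i=\varphi_i\circ Y_i$ is convex and $\Phi_i'=-Y_i$. For positive parameters $\theta=(w,\gamma,\Lambda)$ define
$$F_\theta(x,t)=\sum_i\Phi_i(\Lambda s_i)+w\Lambda\Big(t+\frac\gamma2\|x-x_0\|^2\Big),\qquad \lambda=\frac{w\gamma}{\Lambda}.$$
This function has a unique minimizer, the *path point*. With $y_i=Y_i(\Lambda s_i)$, the path point is characterized by
$$\sum_i y_i=w,\qquad \sum_i y_ia_i+w\gamma(x-x_0)=0.\tag{1}$$
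The *soft count* at a point is
$$N=\sum_i\Phi_i(\Lambda s_i)+\lambda/\sigma^2 .$$

**Iteration NC.**

*Data.* A point $z=(x,t)$, the current value $\Lambda^\circ$ of $\Lambda$, and a target $\theta=(w,\gamma,\Lambda)$.

*Step 1.* Set $s_i^\circ=\Lambda^\circ s_i$, $\ \Omega=\{i:s_i^\circ\le9H\}$ and $d_i^\circ=d_i(Y_i(s_i^\circ))$. Factor
$$M^\circ=\Lambda^2\sum_{i\in\Omega}d_i^\circ\,(-a_i,1)(-a_i,1)^T+w\Lambda\gamma\,\mathrm{diag}(I_n,0).$$

*Step 2.* Form $\tilde F$ from $F_\theta$ as follows. Delete the terms with $i\notin\Omega$. For $i\in\Omega$, replace $\Phi_i$ by a function with the same slope at $s_i^\circ$ and with second derivative $[d_i(Y_i(s))]_{d_i^\circ/e}^{\,e\,d_i^\circ}$. Starting from $z^+=z$, repeat $100H$ times
$$z^+\leftarrow z^+-(eM^\circ)^{-1}\nabla\tilde F(z^+).$$

*Step 3.* If $\|\nabla F_\theta(z^+)\|\le e^{-2H}$, accept $z^+$ and $\theta$. Otherwise report failure and keep $z$.

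To *move* to $\theta$, run Iteration NC. If it fails, move recursively to the midpoint of the logarithms of the current and target parameters, and from there to $\theta$.

**Algorithm NC.**

*Parameters.* A list of stations $(\gamma_j,\Lambda_j)$, beginning with $\gamma_0=B$ and $\Lambda_0=H^2/\sigma$. From one station to the next, $\gamma$ is multiplied by $e^{-\eta/R}$ until $\gamma\le1/B$. After that, $\Lambda$ is multiplied by $e^\eta$ until $\Lambda\ge B$.

*Step 0.* Set $w=w_0:=\sigma^2(n+\frac32)\Lambda_0/B$ and $x=x_0$. Find $t$ from the scalar equation $\sum_iY_i(\Lambda_0s_i)=w_0$. Run Iteration NC with target $(w_0,\gamma_0,\Lambda_0)$.

*Step 1.* For each further station, move to it with $w$ unchanged, and then adjust $w$ as follows.
- If $N>n+\frac32$, move repeatedly from $w$ to $we^{-\eta}$ until $N\le n+\frac32$.
- Otherwise, move repeatedly from $w$ to $we^{\eta}$ until $N>n+\frac32$.

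*Step 2.* Return the point at which the $n+1$ constraints of smallest slack hold with equality.

The next two lemmas, proved in the appendix, bound the size of $\Omega$ and justify the last step.

**Lemma 1.3** *With probability at least $1-\delta/4$, every feasible point has at most $nH$ slacks in $[0,9\sigma/H]$.*

**Lemma 1.4** *With probability at least $1-\delta/4$ the following holds. Suppose $(P)$ has a solution with $\|x^*\|\le R$, and $f(x)\le f(x^*)+B^{-1/2}$. Then the $n+1$ constraints of smallest slack at $x$ form the optimal basis.*

## 2 Convergence Analysis

Let $\mathcal G$ be the event that the conclusions of Lemmas 1.3 and 1.4 hold and that, for all $i$ and all $D\subseteq\{1,\dots,m\}$,
$$\zeta_i\le H,\quad |b_i|\le H,\quad |a_i\cdot x_0|\le H^2,\quad \|\xi_0\|\le H\sqrt n,\quad \Big\|\sum_{i\in D}\xi_i\Big\|\le H\sqrt{|D|(n+|D|)}.\tag{2}$$
Standard tail bounds and a union bound give $\mathbb P(\mathcal G)\ge1-\delta$.

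We write $X\lesssim X'$ for $X\le H^CX'$. In the lemmas and propositions below, these exponents do not depend on $C_0,C_1,C_2$. A number is *moderate* if it lies between $B^{-C}$ and $B^C$. By the choice of $C_0$, all moderate numbers that we meet lie between $e^{-H/100}$ and $e^{H/100}$.

Call $\theta$ *admissible* if $B^{-3}\le w\le B^3$ and $(\gamma,\Lambda)$ lies between consecutive stations. Unless stated otherwise, all quantities refer to the exact path point of an admissible $\theta$. We abbreviate $d_i=d_i(y_i)$, and likewise $S_i$ and $\varphi_i$. Put
$$W=\{i:y_i>0\},\qquad \omega_i=\min\{d_i,1/d_i\},\qquad K=1+\sum_i\omega_i+\lambda/\sigma^2,\qquad Q=R+1/\sigma .$$
Since $y_i\le w<\bar y$, path points are strictly feasible. Hence $|W|\le nH$ on $\mathcal G$.

Constraint $i$ is *central* if $1<y_i<\zeta_i$, *transitional* if $\zeta_i<y_i<\zeta_i+1$, and *rigid* if $y_i\ge\zeta_i+1$.

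### 2.1 Following the Path

This subsection is deterministic and assumes that $\mathcal G_R$ holds. Lemmas 2.1 and 2.4 are proved in the appendix.

**Lemma 2.1** *Let $\iota=e^{-H/2}$. There is $P=H^C\ge8$ such that, for all $i$:*

*(a) $y_i/d_i\le4$, $\ \varphi_i\le4y_i$, and $d_iS_i^2+y_i^2/d_i\le P(\omega_i+\iota)$;*

*(b) both $\varphi_i$ and $\min\{1,5d_i\}-\varphi_i$ are at least $\omega_i/P-\iota$;*

*(c) if $y_i>\zeta_i$, then $1-\varphi_i\le P/d_i+\iota$.*

In particular,
$$\sum_i(d_iS_i^2+y_i^2/d_i)\lesssim\min\{K,w\}.\tag{3}$$

**Lemma 2.2** *We have*
$$|t|\lesssim1,\qquad \gamma\|x-x_0\|^2\lesssim1,\qquad \lambda\Lambda^2\|x-x_0\|^2\lesssim\lambda\Lambda^2R^2+K,\qquad t-f(x^*)\lesssim\gamma R^2+1/\Lambda .$$

*Proof.* Let $(\hat x,\hat t)$ be feasible, with slacks $\hat s_i$. By (1) and (3),
$$t-\hat t+\gamma(x-x_0)\cdot(x-\hat x)=\frac1w\sum_i y_i(s_i-\hat s_i)\le\frac{\sum_i y_iS_i}{w\Lambda}\lesssim\frac{\min\{K,w\}}{w\Lambda}.$$
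By duality, $t\ge f(x^*)\ge-\max_i b_i$. The choice $(\hat x,\hat t)=(x_0,f(x_0))$ then gives the first two claims. For the other two, take $(x^*,f(x^*))$ and use $2(x-x_0)\cdot(x-x^*)\ge\|x-x_0\|^2-\|x^*-x_0\|^2$. □

Parametrize each move by time, so that one of $\log w$, $R\log\gamma$, $\log\Lambda$ changes at unit rate. Every move in Step 1 then lasts time $\eta$. Let $w',\gamma',\Lambda'$ be the logarithmic derivatives of the parameters. Note that $\gamma'\neq0$ only when $\Lambda=\Lambda_0$.

By local strong convexity the path point is Lipschitz in time. Set
$$u=\Lambda\dot x,\qquad p_i=\Lambda\dot s_i,\qquad q_i=\dot y_i-w'y_i,\qquad \rho_i=\Lambda'S_i+w'y_i/d_i .$$
Then $|\rho_i|\lesssim1$. Differentiating (1) and $\Lambda s_i=S_i(y_i)$ gives, at almost every time,
$$\sum_{W} q_i=0,\qquad \sum_Wq_ia_i+\lambda\big(u+\gamma'\Lambda(x-x_0)\big)=0,\qquad p_i+q_i/d_i=-\rho_i\quad(i\in W).\tag{4}$$

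We change coordinates. Let $\tilde x=(x,-1)$ and $E=\tilde x^\perp\subset\mathbb R^{n+1}$. Let $v$ be the projection of $(u,0)$ on $E$. Then $(u,0)=v+v_{n+1}\tilde x$, so $u=u(v)$ is a linear function of $v$ with
$$\|u(v)\|^2=\|v\|^2+v_{n+1}^2\|\tilde x\|^2 .$$
Let $h_i$ be the projection of $\alpha_i-s_ie_{n+1}$ on $E$, and let $\tau=\Lambda\dot t-tv_{n+1}$. Since $\alpha_i\cdot\tilde x=t-s_i$, we have $p_i=\tau-h_i\cdot v$. Equations (4) say that $(\tau,v)$ minimizes
$$\sum_Wd_i(\tau-h_i\cdot v+\rho_i)^2+\lambda\|u(v)+\gamma'\Lambda(x-x_0)\|^2\tag{5}$$
over $\mathbb R\times E$. Denote the quadratic part of (5) by
$$M(\tau,v)=\sum_Wd_i(\tau-h_i\cdot v)^2+\lambda\|u(v)\|^2 .$$
Define the *speed* by
$$\chi=1+\max_{0<y_i<1}|p_i|+\max_{i\text{ transitional}}|q_i|,$$
with empty maxima equal to zero. The formula for $d_i(y)$ shows that
$$\Big|\frac{d}{d\,\mathrm{time}}\log d_i\Big|\lesssim\chi\quad\text{for all } i.\tag{6}$$

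**Lemma 2.3** *The minimum value of (5) and the value $M(\tau,v)$ are both $\lesssim K$. Moreover,*
$$\chi\le e^{3H},\qquad |\dot N|+|\dot K|\lesssim K,\qquad |\tau|\lesssim1/\sigma+\|v\| .$$

*Proof.* In a least squares problem, both values are bounded by the value at zero, which is
$$\mathcal E=\sum_Wd_i\rho_i^2+\gamma'^2\lambda\Lambda^2\|x-x_0\|^2 .$$
By (3) and Lemma 2.2, $\mathcal E\lesssim\min\{K,w/\sigma\}$. In particular $d_ip_i^2\le\mathcal E$ and $q_i^2/d_i\le\mathcal E$, which gives $\chi\le e^{3H}$.

It also follows that $\sum_i\dot y_i^2/d_i\lesssim K$. We have $\dot\varphi_i=y_i\dot y_i/d_i$ and $|\dot\omega_i|\lesssim\sqrt{\omega_i/d_i}\,|\dot y_i|$. Cauchy–Schwarz and $|\dot\lambda|\le\lambda$ now bound $\dot N$ and $\dot K$.

Finally, (1) gives $w\Lambda\dot t=\sum_i y_ip_i-w\gamma(x-x_0)\cdot u$. Hence $|\Lambda\dot t|\lesssim\sigma^{-1/2}+\sqrt\gamma\|u\|$. If $\Lambda=\Lambda_0$, then $\gamma\|u\|^2\le\Lambda\mathcal E/w\lesssim\sigma^{-2}$. Otherwise $\gamma\le1$, so $\gamma\|\tilde x\|^2\lesssim1$ and $\sqrt\gamma\|u\|\lesssim\|v\|$. Since $|t|\lesssim 1$, the bound on $\tau$ follows. □

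**Lemma 2.4** *The iteration in Step 0 succeeds. Every point accepted for an admissible target is strictly feasible and lies within $e^{-3H/2}$ of the path point. Its soft count is within $\eta$ of that of the path point. A move between admissible parameters takes $\lesssim1+\int\chi$ iterations, where the integral is over the duration of the move.*

Call $\theta$ *balanced* if $|N-n-\frac32|\le K/P^2$. Lemma 2.1(b) gives $K\le2+PN$. A balanced $\theta$ therefore has
$$n/2\le N\le3n,\qquad K\lesssim n.\tag{7}$$

**Proposition 2.5** *All parameters traversed by Algorithm NC are admissible and balanced.*

*Proof.* We have $\lambda/\sigma^2\le N\le4w+\lambda/\sigma^2$. The algorithm raises $w$ only if $N\le n+2$ and lowers it only if $N\ge1$. So $w$ stays in $[eB^{-3},B^3/e]$, and each loop ends.

At a fixed station, $N$ is nondecreasing in $w$. Indeed $\lambda$ increases with $w$, and increasing the weight of the second term of $F_\theta$ cannot decrease the first term at the minimizer.

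Let $w_j$ be the value of $w$ on leaving station $j$. By the stopping rule, at that station
$$N\le n+\tfrac32+\eta\ \text{ for }w\le w_je^{-\eta},\qquad N\ge n+\tfrac32-\eta\ \text{ for }w\ge w_je^{\eta}.$$
This holds for $j=0$ too, because $4w_0\le\eta$.

Suppose the algorithm lowers $w$ at station $j+1$, from a value $w\le w_j$. Then $N\ge n+\frac32-\eta$ there. On the other hand, $N\le n+\frac32+\eta$ at the value $we^{-\eta}$ of station $j$. By continuity, $|N-n-\frac32|\le\eta$ at some parameter within time $2\eta$. Raising $w$ is symmetric, and the move between stations is covered directly by the display above.

Every traversed parameter is thus within time $3\eta$ of one where $|N-n-\frac32|\le\eta$. By Lemma 2.3 and Gronwall's inequality, $|N-n-\frac32|\lesssim\eta K$. It remains to take $C_1$ large. □

### 2.2 Expected Speed of the Path

Fix a deterministic admissible $\theta$ and a direction of motion. Define $\tau,v,p_i,q_i$ and $\chi$ through (4) and (5). Our goal is the following estimate.

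**Proposition 2.6** $\ \mathbb E\big[\chi\,\mathbf 1\{\mathcal G_R\text{ holds and }\theta\text{ is balanced}\}\big]\lesssim Q$.

The random thresholds $\zeta_i$ serve to keep constraints from accumulating in the transitional range. This is the content of the next lemma, which is proved in the appendix.

**Lemma 2.7** *Let $n_{\rm tr}$ and $n_{\rm c}$ be the numbers of transitional and central constraints. With probability at least $1-e^{-10H}$, $\ n_{\rm tr}\le C(n_{\rm c}+H)$.*

Let $\mathcal B$ be the event that $\mathcal G_R$ holds, $\theta$ is balanced, and this inequality holds. Central constraints have $\omega_i\gtrsim1$, so $n_{\rm tr}\lesssim K$ on $\mathcal B$.

We say that a statement holds *almost always* if the probability that $\mathcal B$ holds and the statement fails is $O(e^{-5H})$. Since $\chi\le e^{3H}$, such failures can be ignored. A random variable $X\ge0$ is *tame* if $\mathbb E[\min\{X,e^{3H}\}\mathbf 1_{\mathcal B}]\lesssim1$.

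**Conditioning on the path point.** Let $\mathcal F$ be generated by the $\zeta_i$, by $x$, and by the numbers $\xi_i\cdot\tilde x$ for $0\le i\le m$. These determine $t$, the $s_i$ and the $y_i$.

Let $g_i$ be the projection of $\xi_i$ on $E$. For $i\in W$, the vector $h_i-\sigma g_i$ is $\mathcal F$-measurable and has norm at most 2. Put $y_0=\lambda\Lambda/(\sigma\sqrt n)$.

**Lemma 2.8** *Given $\mathcal F$, the sum $\sum_{i=0}^my_ig_i$ is fixed. On the affine subspace of $E^{m+1}$ so defined, $(g_0,\dots,g_m)$ has density proportional to*
$$\det M\cdot\exp\Big(-\frac12\sum_{i=0}^m\|g_i\|^2\Big).$$

*Proof.* Fix the $\zeta_i$ and the $\alpha_i$. For any $x$, the first equation in (1) determines $t$ and $y$. The second reads
$$x_0=x+\frac1{w\gamma}\sum_{i=1}^my_ia_i .$$
The right side is the Lipschitz gradient of a strongly convex function of $x$, so it is a bi-Lipschitz bijection. Its Jacobian is almost everywhere $\det M/(\lambda^n\sum_Wd_i)$, up to a factor depending only on $x$.

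In the joint density, change variables from $x_0$ to $x$, and from the last coordinate of $\xi_0$ to $\xi_0\cdot\tilde x$. Then fix the variables that generate $\mathcal F$. The displayed equation fixes the first $n$ coordinates of $\sum_{i=0}^m y_i\xi_i$. The inner product of this sum with $\tilde x$ is fixed as well, so the whole sum is fixed. Thus $g_0$ is an affine function of the free variables $g_1,\dots,g_m$, and the density is as stated. □

Call a law *tilted Gaussian* if its density is a Gaussian density times a nonnegative polynomial of degree at most two. Such a polynomial is a sum of squares of affine functions. Its Gaussian $L^k$ norm is therefore at most $2k$ times its mean. Hölder's inequality then gives:

$$\text{an event of Gaussian probability at most } \mu\le1 \text{ has tilted probability at most } \psi(\mu):=2e\mu\log(e/\mu).\tag{8}$$

We also need a small-ball bound. Let $g$ be standard Gaussian, and let $D$ be symmetric with eigenvalues in $[0,1]$ and trace at least $\kappa$. For every fixed vector $c$,
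$$\mathbb P\big((c+g)^TD(c+g)\le\varepsilon^2\kappa\big)\le(2\varepsilon)^\kappa .\tag{9}$$
Indeed, the Laplace transform of this quadratic form at $s>0$ is at most $(1+2s)^{-\kappa/2}$, and one takes $s=1/(2\varepsilon^2)$.

**Resampling.** Lemma 2.8 ties the rows together by one linear equation. We absorb that equation into $g_0$ and into a common translation of the rows in $W$.

Let $U^2=y_0^2+w^2/|W|$. Define $\pi\in\mathbb R^{m+1}$ by $\pi_0=y_0/U^2$, by $\pi_i=w/(|W|U^2)$ for $i\in W$, and by $\pi_i=0$ otherwise. With $y=(y_0,\dots,y_m)$, we have $y\cdot\pi=1$ and $\|\pi\|=1/U$. For $\beta$ supported in $W$, put
$$J\beta=\beta-(y\cdot\beta)\pi .$$
The map $J$ is injective and $y\cdot J\beta=0$.

Hence, for any $g\in E$, adding $(J\beta)_l\,g$ to every $g_l$ preserves the affine subspace of Lemma 2.8. This operation adds $\sigma\beta_ig$ to each $h_i$, $i\in W$, up to a common translation. A common translation is absorbed by $\tau$ and does not affect $\det M$. Therefore $\det M$ is quadratic in $\beta$ for fixed $g$, and quadratic in $g$ for $\beta=e_i$.

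Let $T$ be the set of rigid constraints. If there are more than $(n-H)_+$ of them, keep in $T$ only the $(n-H)_+$ with the largest $y_i$. Then $y_i\lesssim1+w/n$ for $i\in W\setminus T$.

On $\mathcal B$ we have $U\gtrsim(w+n)/\sqrt n$. This is clear if $w\ge n/16$. Otherwise (7) gives $\lambda\ge\sigma^2n/4$, and so $y_0\ge\sqrt n$. Consequently, on $\mathcal B$,
$$y_i/U\lesssim n^{-1/2}\ \text{ for }i\in W\setminus T,\qquad \|J\beta\|\lesssim\|\beta\|\ \text{ for }\beta\text{ supported in }W\setminus T.\tag{10}$$

If $|W|=1$, then (4) gives $q_i=0$ and $p_i=-\rho_i$, so $\chi\lesssim1$. From now on assume $|W|\ge2$.

**Lemma 2.9** *For $i\in W$ put*
$$\sigma_i=\frac{\sigma}{\|Je_i\|},\qquad \hat g_i=\frac{\sum_l(Je_i)_l\,g_l}{\|Je_i\|}.$$
*Let $\mathcal F_i$ be generated by $\mathcal F$ and the vectors $g_l-(Je_i)_l\,\hat g_i/\|Je_i\|$, $0\le l\le m$.*

*(a) Given $\mathcal F_i$, the vector $\hat g_i$ is a tilted standard Gaussian in $E$. For $l,l'\in W\setminus\{i\}$, the vectors $h_l-h_{l'}$ and $h_i-h_l-\sigma_i\hat g_i$ are $\mathcal F_i$-measurable.*

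*(b) $\sigma/(1+\sqrt m)\le\sigma_i\le2\sigma$.*

*(c) On $\mathcal B$, if $i\notin T$, then $\sigma_i\gtrsim\sigma$ and $\|h_i-\sigma_i\hat g_i\|\lesssim1$.*

*Proof.* Part (a) follows from Lemma 2.8 and the preceding discussion. Two coordinates of $Je_i$ differ by 1, so $\|Je_i\|\ge1/\sqrt2$. Also $\big|\|Je_i\|-1\big|\le y_i/U\le\sqrt m$. This gives (b) and, with (10), the first claim in (c). Finally,
$$g_i-\frac{\hat g_i}{\|Je_i\|}=\big(1-\|Je_i\|^{-2}\big)g_i+\frac{y_i}{\|Je_i\|^{2}}\sum_l\pi_lg_l .$$
By (2) and $|W|\le nH$, both terms on the right have norm $\lesssim(y_i/U)\sqrt n\lesssim1$. □

**Curvature.** Let $M_i$ be $M$ with the term of constraint $i$ deleted. Define the positive definite operator $\Gamma_i$ on $E$ by
$$\hat v^T\Gamma_i^{-1}\hat v=\min_{\hat\tau}M_i(\hat\tau,\hat v).$$
It is $\mathcal F_i$-measurable. Let
$$V=\{\hat v\in E:\ h_j\cdot\hat v\text{ is the same for all }j\in T\}.$$
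The next two lemmas, proved in the appendix, are the two consequences of balance. The first says that no direction is too soft. The second says that many directions are fairly soft.

**Lemma 2.10** *(a) Almost always, $\dim V\lesssim K$ and $v$ is within $e^{-H/4}$ of $V$.*

*(b) The random variable $\sigma\|v\|$ is tame.*

*(c) Almost always, if $K\ge20PH$, then $\|\Gamma_i\|\lesssim1/(\sigma^2K)$ for all $i\in W\setminus T$.*

**Lemma 2.11** *There is $\Theta=H^C$ with the following property. Consider the $i\in W\setminus T$ for which $d_i\ge\Theta$ or $K\ge4P$. There are $\mathcal F$-measurable integers $r_i\ge1$ such that, almost always, each such $i$ has $r_i\gtrs" K$, and $\Gamma_i$ has $r_i$ eigenvalues that are $\gtrsim1/(\sigma^2(K+Q^2))$.*

Here the bound on $r_i$ is $r_i\gtrsim K$.

**Proof of Proposition 2.6.** The constraints that appear in $\chi$ belong to $W\setminus T$. Let $K_*=H^{C'}Q^2$, with $C'$ a large absolute constant.

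*Case 1: $K\le K_*$.* Let $i\in W\setminus T$. The subspace $V$ is $\mathcal F_i$-measurable. By (8), almost always the projection of $\hat g_i$ on $V$ has norm $\lesssim\sqrt K$. Lemmas 2.3, 2.9(c) and 2.10(a) give
$$|p_i|=|\tau-h_i\cdot v|\lesssim1/\sigma+(1+\sigma\sqrt K)\|v\|\lesssim Q\,(1+\sigma\|v\|).$$
This is $Q$ times a tame variable.

Now let $i$ be transitional. If Lemma 2.11 does not apply to $i$, then $q_i^2\lesssim d_iK\lesssim1$. Suppose that it applies. The normal equations of (5) state that, for all $(\hat\tau,\hat v)$,
$$\sum_{l\in W}q_l(\hat\tau-h_l\cdot\hat v)=\lambda\big(u+\gamma'\Lambda(x-x_0)\big)\cdot u(\hat v).$$
By Cauchy–Schwarz and Lemma 2.3,
$$q_i^2(\hat\tau-h_i\cdot\hat v)^2\lesssim K\,M_i(\hat\tau,\hat v).$$
Let $\bar h$ be the mean of the $h_l$, $l\in W\setminus\{i\}$, with weights $d_l$. Taking $\hat\tau=\bar h\cdot\hat v$ and optimizing over $\hat v$, we obtain
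$$q_i^2\,(h_i-\bar h)^T\Gamma_i(h_i-\bar h)\lesssim K .$$
Let $\Pi_i$ be the projection on the top $r_i$ eigenvectors of $\Gamma_i$. By Lemma 2.11, almost always
$$|q_i|\lesssim QX_i,\qquad X_i:=\frac{\sigma_i\sqrt{r_i}}{\|\Pi_i(h_i-\bar h)\|}.$$

Given $\mathcal F_i$, the vector $h_i-\bar h$ is a fixed vector plus $\sigma_i\hat g_i$. By (8) and (9), for $\varepsilon\le1/100$,
$$\mathbb P(X_i\ge1/\varepsilon\mid\mathcal F)\le\psi\big((2\varepsilon)^{r_i}\big)\le C\,2^{-r_i}\varepsilon\log(1/\varepsilon).$$
Since $n_{\rm tr}\lesssim K\lesssim r_i$, the sum of these bounds over $i$ is $\lesssim\varepsilon\log(1/\varepsilon)$. Integrating this tail up to $e^{3H}$ shows that $\max_iX_i$ is tame. This settles Case 1.

*Case 2: $K>K_*$.* Let $i\in W$ be nonrigid, and condition on $\mathcal F_i$. Translate the rows so that all $h_l$ with $l\in W\setminus\{i\}$ are fixed. This does not change $v$ or $q_i$.

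Problem (5) now depends on $\hat g_i$ in two places. Row $i$ is a fixed vector plus $\sigma_i\hat g_i$. Through $x_0$, the objective also contains the term $2\gamma'\sigma y_0\,g_0\cdot v$, where $\sigma g_0$ is a fixed vector minus $y_i\pi_0\sigma_i\hat g_i$.

Move the contribution of row $i$ to the right side of the normal equations and invert $M_i$. This gives
$$v=v^\circ+q_iv^1-\hat q\,\sigma_i\Gamma_i\hat g_i,\qquad \hat q:=q_i-\gamma'y_0\pi_0y_i,$$
with $v^\circ$ and $v^1$ measurable with respect to $\mathcal F_i$. Note that $|\hat q-q_i|\le y_i\lesssim1$.

Almost always, the projection of $\hat g_i$ on the span of $v^\circ$ and $v^1$ has norm at most $C\sqrt H$. The vector $v+\hat q\sigma_i\Gamma_i\hat g_i$ lies in that span. With $\vartheta=\sigma_i^2\hat g_i^T\Gamma_i\hat g_i$, we get
$$|\sigma_i\hat g_i\cdot v+\vartheta\hat q|\le C\sigma_i\sqrt H\,\|v\|+C|\hat q|\sqrt{H\sigma_i^2\|\Gamma_i\|\,\vartheta}.\tag{11}$$

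By Lemma 2.11, (8) and (9), almost always $\vartheta\gtrsim r_i/(K+Q^2)\gtrsim1$. By Lemma 2.10(c), $\sigma_i^2\|\Gamma_i\|\lesssim1/K$. For $C'$ large, the last term in (11) is therefore at most $\vartheta|\hat q|/2$.

Return to the untranslated rows and write
$$p_i=\tau-(h_i-\sigma_i\hat g_i)\cdot v-\sigma_i\hat g_i\cdot v .$$
By (11) and Lemmas 2.3 and 2.9(c), there is $\tilde\vartheta\ge\vartheta/2$ such that
$$|p_i-\tilde\vartheta\hat q|\lesssim1/\sigma+\|v\|.$$
By (4) and $y_i/d_i\le4$, we also have $|p_i+\hat q/d_i|\lesssim1$. Subtracting,
$$(\tilde\vartheta+1/d_i)\,|\hat q|\lesssim1/\sigma+\|v\| .$$
Hence $|p_i|+|q_i|\lesssim(1+\sigma\|v\|)/\sigma$, and Lemma 2.10(b) completes the proof. □

**Proof of Theorem 1.1.** On $\mathcal G_R$, Proposition 2.5 and Lemma 2.4 show that the algorithm reaches the last station through strictly feasible iterates. By Lemma 2.2, the last iterate has $f(x)\le f(x^*)+B^{-1/2}$. Lemma 1.4 then gives (i). Constraints in $\Omega$ have slack at most $9H/\Lambda_0=9\sigma/H$, so Lemma 1.3 gives (ii).

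For (iii), each move in Step 1 runs along an edge of a deterministic grid. The nodes of this grid are the stations, paired with the admissible values in $w_0e^{\eta\mathbb Z}$. It has at most $CR(H/\eta)^2$ edges, and none is used twice. Only balanced parameters are traversed. By Lemma 2.4, on $\mathcal G_R$,
$$I\lesssim\sum_{\text{edges}}\Big(1+\int_{\text{edge}}\chi\,\mathbf 1\{\theta\text{ is balanced}\}\Big).$$
Fubini's theorem and Proposition 2.6 give $\mathbb E[I\mathbf 1_{\mathcal G_R}]\le H^CRQ$. □

## 3 Conclusion

We have given an interior point method that works with the $\tilde O(n)$ nearest constraints. On Gaussian perturbations of minimax linear programs with a solution of norm at most $R$, and outside an event of small probability, it finds the exact solution in an expected $\tilde O(R(R+1/\sigma))$ iterations. The active set is part of the reason for this bound: far constraints contribute no energy to the motion, and near ones supply the curvature.

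The powers of the logarithm have not been optimized, and the constants are not practical. Three questions remain open: whether the exponent of $1/\sigma$ can be brought below one, whether the dependence on $R$ can be removed, and whether the result extends to general linear programs with perturbed right-hand side.

## 4 Appendix: Some Proofs

**Proof of Corollary 1.2.** (a) Rotations preserve Assumption A1, so we may take $c=e_{n+1}$. Points with negative objective have the form $z=(x,-1)/t$ with $t>0$. Such a point has objective $-1/t$ and is feasible exactly when $f(x)\le t$. A solution $z^*$ thus corresponds to a solution of $(P)$, and $\|x^*\|$ is the tangent of the angle between $z^*$ and $-c$.

(b) For a unit vector $z$, the event that both noise vectors of a pair have inner product at least 1 with $z$ has constant probability. These events form a class of VC dimension $O(n)$. By the $\varepsilon$-net theorem [21], with probability at least $1-\delta/2$ every unit $z$ has such a pair. One member of that pair has $\bar\alpha_i\cdot z\ge0$. Hence $f(x)\ge\sigma\|(x,-1)\|$ for all $x$. With probability at least $1-\delta/2$ we also have $f(0)\le\sigma R$. The claim follows. □

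**Proof of Lemma 1.3.** Let $\Delta=10\sigma/H$. Cut the real line into intervals of length $\Delta$. There are two ways to group consecutive intervals in pairs. For either one, write $b_i=b_i'+\Delta\epsilon_i$, where $\epsilon_i=1$ if $b_i$ lies in the upper interval of its pair and $\epsilon_i=0$ otherwise.

With probability at least $1-\delta/16$, all $|b_i'-\bar b_i|\le\sigma\sqrt H$. Condition on such values and on the $a_i$. The $\epsilon_i$ are then independent, with $\mathbb P(\epsilon_i=1)\le2/3$.

As $(x,t)$ varies, the set $D(x,t)=\{i:t+b_i'-a_i\cdot x<0\}$ takes at most $(m+1)^{n+1}$ values. If $(x,t)$ is feasible, then $\epsilon_i=1$ throughout $D(x,t)$. So some feasible point has $|D(x,t)|>nH/2$ with probability at most
$$(m+1)^{n+1}(2/3)^{nH/2}\le\delta/16.$$
A constraint with slack at most $9\sigma/H$ has $\epsilon_i=1$ for one of the two groupings, and belongs to $D(x,t)$ for that grouping. □

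**Proof of Lemma 1.4.** Write $f(x)=f^\circ(x)+c\cdot x$, where $c$ is the average of the noise vectors of the $a_i$. Then $c$ has independent $N(0,\sigma^2/m)$ entries and is independent of $f^\circ$.

Fix a coordinate $l$. Condition on $f^\circ$ and on the $c_j$, $j\ne l$, and define the convex function
$$G(r)=\inf\Big\{f^\circ(x)+\sum_{j\neq l}c_jx_j:\ x_l=r\Big\}.$$
Suppose that $f(x)\le f(x^*)+\varepsilon$ and $|x_l-x_l^*|\ge2\nu$, with $\nu\le\frac12$. Then an interval $[k\nu,(k+1)\nu]\subset[-R-1,R+1]$, with $k$ an integer, lies between $x_l^*$ and $x_l$. The average slope of $G$ on this interval is within $\varepsilon/\nu$ of $-c_l$.

A union bound over $k$ and $l$ bounds the probability of this by $CnR\sqrt m\,\varepsilon/(\sigma\nu^2)$. The case $\varepsilon=0$ shows that solutions are almost surely unique. Taking $\varepsilon=B^{-1/2}$ and $\nu=B^{-1/8}$, with probability at least $1-\delta/16$ every $x$ as in the lemma has $\|x-x^*\|_\infty\le2B^{-1/8}$.

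Almost surely, exactly $n+1$ constraints are tight at the solution. If $i$ is not among them, then $x^*$ also solves the problem without constraint $i$. The solution of that problem is almost surely unique and is independent of $b_i$. Hence, with probability at least $1-\delta/16$, all positive slacks at the solution exceed $\sigma\delta/(16m)$.

Finally, all $\|a_i\|\le2H\sqrt n$ with probability at least $1-\delta/16$. For $C_2$ large, passing from $x^*$ to $x$ then changes each $a_i\cdot x$ by less than $\sigma\delta/(32m)$. □

**Proof of Lemma 2.1.** The bounds on $Z_i$ give $y/d_i(y)\le4$ on $[0,\bar y]$, and so $\varphi_i\le4y_i$. We drop the index $i$ and consider three cases.

Suppose $y\le\zeta$. Then $d\le Z$, so $d\lesssim\omega$. Also $dS^2+y^2/d\le(81H^2+16)d$. Next,
$$\varphi\ge(\min\{y,1\}-e^{-4H})/Z\ge\omega/Z^2-\iota .$$
Integration over $[\zeta,\zeta+1/H]$ gives $1-\varphi\ge1/(eHZ)$. If $5d<1$, then $y<1$ and $\varphi\le y/Z\le4d$, so $5d-\varphi\ge\omega$.

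Suppose $\zeta<y<\zeta+1$. Then $1/(4d)\le\omega\le1/d$, $\ \varphi\ge1/(2Z)$ and $S\le1/d+2e^{-0.9H}$. Moreover,
$$1/(eHd)\le1-\varphi\le(H+1)/d+e^{-0.8H}.$$

Suppose $y\ge\zeta+1$. Then $\omega$, $dS^2$, $y^2/d$ and $1-\varphi$ are all at most $2e^{-0.8H}$.

In each case the claims follow. □

**Proof of Lemma 2.4.** The functions $Y_i$ and $\log(d_i\circ Y_i)$ have Lipschitz constants $\lesssim e^H$.

At an accepted point, $|\sum_iY_i-w|\le e^{-2H}$. So all $Y_i<\bar y$, and the point is strictly feasible. Also, some $Y_i$ stays above $w/(4m)$ on the ball of radius $e^{-3H/2}$ around the point. On that ball, $F_\theta$ is strongly convex with moderate modulus. The path point therefore lies in the ball. The values of $N$ and of each $\log d_i$ at the two points differ by at most $e^{-H/4}$.

We claim that an iteration succeeds whenever $|\log(d_i/d_i^\circ)|\le1$ for all $i$, with $d_i$ taken at the target path point.

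Since $d_i\circ Y_i$ is monotone, the clipping in Step 2 is then inactive between $s_i^\circ$ and the scaled slack at the target. For $i\in\Omega$, the second derivatives of the model and of $\Phi_i$ differ on that interval only where $Y_i=0$, and there by $Z_ie^{-4H}$. For $i\notin\Omega$, the target has $y_i\le e^{1-4H}$. By Lemma 2.2 all slacks involved are at most moderate. So $\|\nabla\tilde F\|$ at the target is at most a moderate multiple of $e^{-4H}$.

The Hessian of $\tilde F$ lies between $M^\circ/e$ and $eM^\circ$. The eigenvalues of $M^\circ$ lie between a moderate number and a moderate multiple of $e^H$. Each inner step contracts the error in the $M^\circ$-norm by the factor $1-e^{-2}$. After $100H$ steps, $z^+$ is within a moderate multiple of $e^{-4H}$ of the target, and it is accepted. This proves the claim.

In Step 0, (1) shows that the path point has $\|x-x_0\|\le\max_i\|a_i\|/B$. Its scaled slacks thus differ from those of the starting point by $\lesssim n\Lambda_0/B$. At both points all $y_i<1$, and in that range $\log(d_i\circ Y_i)$ is $Z_i$-Lipschitz. So the claim applies.

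In a move, (6) and the claim show that every interval on which an iteration fails has $\int\chi\gtrsim1$. Intervals at the same depth of the recursion have disjoint interiors. The depth is $O(H)$, because $\chi\le e^{3H}$. So there are $\lesssim\int\chi$ failures, and each creates two further attempts. □

**Proof of Lemma 2.7.** Fix $i$, and fix all random data except $(\zeta_i,b_i)$. For $0<y<w$, replace the $i$th term of $F_\theta$ by $-y\Lambda(t-a_i\cdot x)$. Let $\Psi(y)$ be the value of $\Lambda(t-a_i\cdot x)$ at the resulting minimizer. The function $\Psi$ is continuous and nondecreasing, and it does not depend on $(\zeta_i,b_i)$.

The path point has $y_i=y$ exactly when $\Lambda b_i=S_i(y)-\Psi(y)$. In that case the other multipliers are functions of $y$ alone. On $\{0<y_i<w\}$, the law of $(\zeta_i,y_i)$ is therefore
$$\frac1\Lambda\,e^{1-\zeta}\;\mathfrak g\Big(\frac{S_i(y)-\Psi(y)}\Lambda\Big)\Big(\frac{dy}{d_i(y)}+d\Psi(y)\Big)\,d\zeta .$$
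Here $\mathfrak g$ is the density of $b_i$, and $S_i$ and $d_i$ depend on $\zeta$.

The shift $(\zeta,y)\mapsto(\zeta+1,y)$ turns a transitional constraint $i$ into a central one, and leaves the status of the others unchanged. It increases $d_i(y)$ by at most a constant factor. It changes the argument of $\mathfrak g$ by at most $6/\Lambda\le6\sigma/H^2$. Where $|b_i-\bar b_i|\le10\sigma\sqrt H$, the shift thus decreases the measure by at most a constant factor.

Let $\mu(k,l)=\mathbb P(n_{\rm tr}=k,\ n_{\rm c}=l)$. If $k\ge2$, all $y_i$ are less than $w$. Summing over $i$ then gives
$$k\,\mu(k,l)\le C(l+1)\,\mu(k-1,l+1)+2me^{-50H}.$$
If $k$ exceeds a large multiple of $l+H$, we can apply this $20H$ times, gaining a factor $\frac12$ each time. Thus $\mu(k,l)\le2^{-20H}+4me^{-50H}$. Summing over $k$ and $l$ finishes the proof. □

**Proof of Lemma 2.10.** Condition on $\mathcal F$. Almost surely the vectors $(1,-h_j)$, $j\in T$, are linearly independent. The space
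$$\mathcal V=\{(\hat\tau,\hat v):\hat\tau=h_j\cdot\hat v\text{ for all }j\in T\}$$
then has dimension $n+1-|T|$, and its projection on $E$ is $V$.

Either $n-|T|\le H$, or $T$ contains all rigid constraints. In the second case, balance gives $n-|T|\le2K+\sum_{i\notin T}\varphi_i$. Constraints with $y_i\le\zeta_i$ have $\varphi_i\lesssim\omega_i+\iota$, and $n_{\rm tr}\lesssim K$. In both cases $\dim V\lesssim K$.

*Reduction to $\mathcal V$.* We claim that almost always, for each $j\in T$, there is a pair $(\tau^j,v^j)$ of at most moderate norm with $\tau^j-h_l\cdot v^j=\mathbf 1\{l=j\}$ for $l\in T$.

If $|T|=1$, take $(1,0)$. Otherwise, consider the subspace of $E$ on which the $h_l$, $l\in T\setminus\{j\}$, agree. It is $\mathcal F_j$-measurable and has dimension at least $H$. By Lemma 2.9(a), (8) and (9), the projection of $h_j-h_l$ on it almost always has norm at least $\sigma_j$. A multiple of that projection serves as $v^j$, and Lemma 2.9(b) bounds its norm.

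Take any $(\hat\tau,\hat v)$, and subtract the combination of these pairs that cancels its residuals on $T$. Since $d_j\ge e^H/2$ on $T$, we obtain an element of $\mathcal V$ at distance at most $e^{-H/3}\sqrt{M(\hat\tau,\hat v)}$. This proves (a).

Let $\tilde d_i=\min\{1,5d_i\}$ and
$$\ell=\min\Big\{\sum_{i\in W\setminus T}\tilde d_i(\hat\tau-h_i\cdot\hat v)^2:\ (\hat\tau,\hat v)\in\mathcal V,\ \|\hat v\|=1\Big\}.$$
The same approximation shows that, almost always,
$$\|\hat v\|^2\le C\,(1/\ell+e^{-H/2})\,M(\hat\tau,\hat v)\quad\text{for all }(\hat\tau,\hat v).\tag{12}$$

*Lower bound on $\ell$.* If $\lambda/\sigma^2\ge K/P^2$, then (b) and (c) follow directly, because $M$ and $M_i$ are at least $\lambda\|\hat v\|^2$. Assume that $\lambda/\sigma^2<K/P^2$. Lemma 2.1(b) and balance then give
$$\kappa:=\sum_W\tilde d_i-n\ \ge\ \frac32-\frac2P+\frac KP-\frac{3K}{P^2}\ \ge\ 1+\frac K{2P}.$$

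Condition also on the differences of the $h_j$, $j\in T$. These determine $V$. Choose $v_0$ uniformly on the unit sphere of $V$. Let $D$ be the minimum of the sum in the definition of $\ell$, with the condition $\|\hat v\|=1$ replaced by $\hat v\cdot v_0=1$.

Resample along the directions $((J\beta)_l\,v_0)_{l}$, with $\beta$ supported in $W\setminus T$. This leaves the differences on $T$ unchanged. The conditional law of $\beta$ is tilted Gaussian. By (10), the underlying Gaussian has covariance at least $\varsigma^2$ times the identity, for a deterministic $\varsigma\gtrsim1$.

Now $D$ is the squared distance of the vector $\mathrm{diag}(\tilde d)^{1/2}(c-\sigma\beta)$, with $c$ fixed, from a fixed subspace of dimension at most $n-|T|$. So $D$ is a quadratic form in $c-\sigma\beta$ with eigenvalues in $[0,1]$. Its trace is at least
$$\sum_{W\setminus T}\tilde d_i-(n-|T|)=\kappa .$$
Split off an isotropic part of the Gaussian, and apply (9) and (8). For $\varepsilon\le1/100$,
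$$\mathbb P(D\le\varsigma^2\sigma^2\varepsilon^2\kappa)\le\psi\big((2\varepsilon)^\kappa\big).$$

On the other hand, if the unit vector $v_*$ attains $\ell$, then $D\le\ell/(v_*\cdot v_0)^2$. Write $v_0$ as a normalized Gaussian vector. For a standard normal $G$,
$$\mathbb P\Big((v_*\cdot v_0)^2\ge\frac{\kappa}{\kappa+2\dim V}\Big)\ge\tfrac12\,\mathbb P(G^2\ge\kappa)\ge e^{-2\kappa}.$$
Combining the last two displays,
$$\mathbb P\Big(\ell\le\frac{\varsigma^2\sigma^2\varepsilon^2\kappa^2}{\kappa+2\dim V}\Big)\le e^{2\kappa}\psi\big((2\varepsilon)^\kappa\big)\le C\,e^{-\kappa}\,\varepsilon\log(1/\varepsilon).\tag{13}$$

Here $\varsigma^2\kappa^2/(\kappa+2\dim V)\gtrsim K$. Hence $\sqrt{\sigma^2K/\ell}$ is tame. Part (b) follows from (12) and $M(\tau,v)\lesssim K$.

For (c), repeat the argument with $\tilde d_i$ replaced by $0$ and $M$ by $M_i$. This lowers $\kappa$ by at most one, so that $\kappa\ge K/(2P)\ge10H$. Now use (13) with $\varepsilon=1/100$ and a union bound over $i$. □

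**Proof of Lemma 2.11.** Take $\Theta>(H+1)^2$, and call constraint $l$ *stiff* if $d_l\ge\Theta$. Stiff constraints are transitional or rigid, and all rigid constraints are stiff. Let $n_{\rm s}$ be their number. By Lemma 2.1,
$$\sum_l\varphi_l\ge n_{\rm s}+\frac1P\sum_l\omega_l-2P\Big(\frac{n_{\rm tr}}\Theta+2me^{-H}\Big)-m\iota .$$
Since $n_{\rm tr}\lesssim K$, we can choose $\Theta=H^C$ so that $2Pn_{\rm tr}/\Theta\le K/(4P)$. Balance then gives
$$n_{\rm s}\le n+\frac74-\frac K{2P}.$$
Let $D$ be the set of stiff constraints other than $i$, and let $r=\min\{n,\,n+1-|D|\}$. If $i$ is stiff or $K\ge4P$, then $r\ge1$ and, by (7), $r\gtrsim K$.

Using only the differences of the $h_j$, $j\in D$, choose an $r$-dimensional subspace $V'\subseteq E$ on which they agree. Let $\bar h$ be their average, or zero if $D$ is empty. If $D$ is nonempty, then $n\le r|D|$. So (2) gives $\|\bar h\|^2\lesssim1+\sigma^2r$.

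Let $l\in W$ be nonstiff. Then $l\notin T$, and $V'$ is $\mathcal F_l$-measurable. By Lemma 2.9 and (8), almost always the projection of $h_l$ on $V'$ has squared norm $\lesssim1+\sigma^2r$. The $d_l$ of the nonstiff constraints sum to at most $\Theta^2K$. Lemma 2.2 gives $\lambda\|\tilde x\|^2\lesssim\sigma^2R^2K$.

The stiff terms vanish in the form $\hat v\mapsto M_i(\bar h\cdot\hat v,\hat v)$ on $V'$. Its trace is therefore
$$\lesssim K(1+\sigma^2r)+\lambda r+\sigma^2R^2K\ \lesssim\ r\,\sigma^2(K+Q^2).$$
This form dominates $\Gamma_i^{-1}$ on $V'$. Its $\lceil r/2\rceil$ smallest eigenvalues are each at most $2/r$ times its trace. The Courant–Fischer theorem gives the claim, with $r_i=\lceil r/2\rceil$. □
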